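\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Be}{\mathrm{Beta}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\post}{\pi_{n,\alpha}}
\newcommand{\vb}{\tilde\pi_{n,\alpha}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\renewcommand{\theenumi}{\roman{enumi}}

\begin{document}

\title[A Square-Root Lower Bound for Birth-Death Models]{A Square-Root Lower Bound on Mean-Field Tempered Posteriors for a Stationary Birth-Death Model}
\author{Claude}
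\date{Autonomous unpublished manuscript}

\begin{abstract}
PAC-Bayes bounds for Markov models cover both tempered posteriors and their variational approximations. We study how far these bounds can be improved for a stationary, lazy birth-death chain with $N$ unknown birth probabilities and independent $\Be(a,b)$ priors. The true birth probabilities equal a constant $p<1/2$, the temperature $\alpha\in(0,1)$ is fixed, and $N/\log^4n\to\infty$ as the sample size $n$ grows. When $a>b$, the bound of Banerjee, Rao and Honnappa on the $\alpha$-R\'enyi risk between path laws is at least of order $N$. We show that this order is correct for $\alpha<(a-b)/2$. For $\alpha>(a-b)/2>0$, the mean-field risk is asymptotic to an explicit multiple of $\sqrt N$, while the exact tempered posterior has risk $O(\log^2n)$ however large $N$ is. Allowing dependence within consecutive blocks of length $o(\sqrt N)$ leaves even the constant unchanged. We also show that the exact posterior can learn the invariant distribution poorly. Its mean total variation error is asymptotic to $1/(\alpha\log n)$ when $a=b$, and the error has a nondegenerate Beta limit when $0<a-b<2\alpha$.
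\end{abstract}

\maketitle

\section{Introduction}

This paper proves a lower bound on the risk of variational Bayes (VB) approximations to tempered posteriors for Markov data. A tempered posterior raises the likelihood to a power $\alpha\in(0,1)$. Its VB approximation is its Kullback-Leibler (KL) projection onto a tractable family, most often a mean-field family of product measures. PAC-Bayes bounds on the $\alpha$-R\'enyi risk of these distributions were developed in \cite{BPY,AR,YPB}. Banerjee, Rao and Honnappa \cite{BRH} extended them to Markov chains, and illustrated them with birth-death chains under Beta priors. These bounds see the variational family only through a single trial distribution. They leave open whether a finer analysis would give the approximation the same risk as the exact posterior, at least when the chain mixes quickly.

We answer this question in a birth-death chain whose birth probability is a separate parameter at each of $N$ states, with independent $\Be(a,b)$ priors. The true chain drifts to the left and has a spectral gap that does not shrink with $N$. The prior and the likelihood of the $n$ observed transitions both factorize. All posterior dependence therefore comes from one factor, the invariant probability of the first observation, which is present in the stationary setting of \cite[Section 3]{BRH}. This factor is enough to separate the two posteriors.

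The outcome is governed by $\nu=(a-b)/2$. The table summarizes it for fixed $\alpha,a,b$ and $N/\log^4n\to\infty$. Risks refer to the law of the whole path and are not divided by $n$. The last column gives the total variation error of the invariant distribution under the exact posterior.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c}
 & exact risk & mean-field risk & invariant distribution\\ \hline
$\nu<0$ & $O(\log^2n)$ & $O(\log^2n)$ & mean $O(n^{-\eta})$, some $\eta>0$\\
$\nu=0$ & $O(\log^2n)$ & $O(\log^2n+\log^2N)$ & mean $\sim1/(\alpha\log n)$\\
$0<\nu<\alpha$ & $O(\log^2n)$ & $\sim\text{const}\cdot\sqrt N$ & limit law $\Be(\nu,\alpha-\nu)$\\
$\nu>\alpha$ & $\asymp N$ & $\asymp N$ & tends to $1$
\end{tabular}
\end{center}

In the last two rows, \cite[Theorem 2.1]{BRH} cannot give a bound below order $N$. In the third row that order can be improved to $\sqrt N$ for mean-field VB, and no further. If moreover $N/n^2\to\infty$, the risk per observation diverges for mean-field VB and is $O(n^{-1}\log^2n)$ for the exact posterior. Since $N$ grows, this does not conflict with the rates that \cite{BRH} states for a fixed model.

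Later PAC-Bayes results for Markov chains \cite{AK,KA} give upper bounds in terms of a pseudo-spectral gap. The closest negative results that we know concern regression. Odgers et al.\ \cite{ORSF} show that Gaussian mean-field inference can overestimate predictive variance in a linear model, and may in high dimension fail to reduce it below the prior variance. Related failures of wide mean-field networks, and the effect of tempering on them, are studied in \cite{Coker,ZR}. Our lower bound shares with \cite{ORSF} the observation that a product measure cannot cheaply constrain a sum of many coordinates. Here the constraint is created by stationarity, and the argument covers arbitrary factors on blocks of growing length. That many weakly informed parameters can spoil the posterior of a functional is also well known \cite{DF,RBGK}. We find the exact size of this effect for the invariant distribution.

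On the unvisited states, our exact posterior is a random walk reweighted by a negative power of its exponential functional. Such measures were studied for Brownian motion by Hariya and Yor \cite{HY}. They also occur in branching processes in random environment \cite{GKV} and in stationary measures of the open KPZ equation and of polymer models \cite{BLD,BCY}. The boundaries $\nu=0$ and $\nu=\alpha$ are those of the phase diagram in \cite{BLD}, with $(u,v)=(\alpha-\nu,\nu)$. Our contribution is the analysis of the variational projection and of the statistical risks.

Section~\ref{sec:bound} reduces the R\'enyi risk to the normalizing constant of the invariant distribution. Section~\ref{sec:risk} contains the risk bounds, of which Theorem~\ref{thm:main} is the main one. Section~\ref{sec:inv} treats the invariant distribution. The proofs are in the appendices.

\subsection{Notations and Definitions}
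Let $P^{(n)}_\theta$ be the law of $(X_0,\dots,X_n)$, with mass function $p^{(n)}_\theta$. The subscript $0$ on $P^{(n)}$, $p^{(n)}$, $q$ and $S$ refers to the true parameter. We write $\KL$ for the KL divergence, $\E_\rho$ for integration over $\theta\sim\rho$, and $r_n(\theta)=\log(p^{(n)}_0/p^{(n)}_\theta)$. The tempered posterior is $\post\propto e^{-\alpha r_n}\pi$. As in \cite{BRH}, the risk of a distribution $\rho$ is
\[
\Risk(\rho)=\E_\rho D_\alpha(P^{(n)}_\theta,P^{(n)}_0),\qquad
D_\alpha(P^{(n)}_\theta,P^{(n)}_0)=\frac1{\alpha-1}\log\sum (p^{(n)}_\theta)^\alpha(p^{(n)}_0)^{1-\alpha}.
\]
The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\psi$ is the digamma function.

\subsubsection{Birth-death chains}
The state space is $\{0,\dots,N+1\}$ and $\theta\in(0,1)^N$. At each step the chain stays where it is with probability $1/2$. Otherwise it moves from an interior state $i$ to $i+1$ with probability $\theta_i$ and to $i-1$ with probability $1-\theta_i$, and from an endpoint to its neighbor. Define
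\[
\xi_i=\log\frac{\theta_i}{1-\theta_i},\qquad V_j=\sum_{i=1}^j\xi_i,\qquad S=\sum_{j=0}^Ne^{V_j}.
\]
Since $V_0=0$, we have $\log S\ge V_N^+:=\max(V_N,0)$. By detailed balance the invariant distribution is
\begin{equation}\label{eq:q}
q_\theta(x)=\frac{e^{V_{x-1}}+e^{V_x}}{2S},\qquad\text{where } e^{V_{-1}}=e^{V_{N+1}}=0.
\end{equation}
Under $P_\theta^{(n)}$ the chain starts from $X_0\sim q_\theta$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The true parameter is $(p,\dots,p)$ and the prior is $\pi=\Be(a,b)^{\otimes N}$. The numbers $p\in(0,1/2)$, $a,b>0$ and $\alpha\in(0,1)$ are fixed. As $n\to\infty$, $N=N_n$ satisfies $N/\log^4n\to\infty$.
\end{assumption}

Reflecting the state space covers $p>1/2$, with $a$ and $b$ exchanged. We put
\[
r=\frac p{1-p},\qquad\nu=\frac{a-b}2,\qquad\kappa=\frac{a+b}2,\qquad\sigma^2=2\psi'(\kappa).
\]
Statements involving the data hold on events whose $P_0^{(n)}$-probability tends to one, uniformly over those events. The positive constants $c,C$ do not depend on $n$, $N$ or the data, and may change from line to line.

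\begin{defn}[Variational families]
Let $\F_{\Be}$ be the family of products of Beta distributions. For $1\le\ell\le N$, split the coordinates into consecutive blocks of length $\ell$, the last possibly shorter. Let $\F_\ell$ consist of all distributions under which the blocks are independent. Given a family $\F$, the VB approximation $\vb$ is any member of $\F$ with
\[
\KL(\vb,\post)\le\inf_{\rho\in\F}\KL(\rho,\post)+1.
\]
\end{defn}

Thus $\F_1$ is the full mean-field family, and $\post$ itself is a VB approximation for $\F_N$.

\section{A Two-Sided Bound for the $\alpha$-R\'enyi Risk}\label{sec:bound}

Let $U_i$ and $D_i$ count the observed moves up and down from $i$. Put
\[
u_i=U_i+I_{[i<X_0]},\quad d_i=D_i-I_{[i\le X_0]},\quad
L=\Big\lceil\frac{2\log n}{\log(1/r)}\Big\rceil,\quad L_1=\Big\lfloor\frac{\log n}{4\log(1/r)}\Big\rfloor .
\]
We call the first $L$ coordinates the \emph{head} and the other $m=N-L$ the \emph{tail}. For $|t|<\kappa$, define
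\[
\beta_t=\bigotimes_{i=1}^N\Be(\kappa+t+\alpha u_i,\ \kappa-t+\alpha d_i),\qquad\text{so that }\beta_t\propto e^{tV_N}\beta_0 ,
\]
and let $\beta_t^{\rm h}$ be its head marginal. Our first proposition shows that these measures are well defined and identifies the posterior.

\begin{proposition}\label{prop:post}
With probability tending to one, the following hold:
\begin{enumerate}
\item all $u_i,d_i$ are nonnegative, $\sum_i(u_i+d_i)\le n$, and $u_i=d_i=0$ for $i\ge L$;
\item $|u_i-nr^i/(4S_0)|$ and $|d_i-nr^{i-1}/(4S_0)|$ are at most $n^{5/8}$ for $i\le L$;
\item $u_i=d_{i+1}$ for $L_1\le i<N$.
\end{enumerate}
On this event, $\post\propto S^{-\alpha}\beta_\nu$.
\end{proposition}

Consequently, for each $|t|<\kappa$, the objective $\KL(\rho,\post)$ differs by a term not depending on $\rho$ from
\begin{equation}\label{eq:J}
J_t(\rho)=\KL(\rho,\beta_t)+\E_\rho\big[\alpha\log S-(\nu-t)V_N\big].
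\end{equation}
We set $J_t(\rho)=\infty$ when $\KL(\rho,\beta_t)=\infty$. The next result shows that the risk of any distribution close to $\beta_0$ is determined by $\log S$.

\begin{proposition}\label{prop:two}
Fix $|t|<\kappa$, and let $\gamma=\gamma_n$ be a nonrandom distribution of the tail. With probability tending to one, every $\rho$ with $\E_\rho\log S<\infty$ satisfies
\begin{align}
(1-\alpha)\Risk(\rho)&\le\alpha\E_\rho\log S+\KL(\rho,\beta_t^{\rm h}\otimes\gamma)+C\log^2n,\label{eq:up}\\
(1-\alpha)\Risk(\rho)&\ge\alpha\E_\rho\log S-C\KL(\rho,\beta_0)-C\log^2n.\label{eq:low}
\end{align}
In particular, \eqref{eq:up} holds with $\beta_t$ in place of $\beta_t^{\rm h}\otimes\gamma$.
\end{proposition}

For comparison, \cite[Theorem 2.1]{BRH} bounds the risk by a quantity exceeding $n\epsilon_n$. Among its conditions is the existence of a distribution $\rho_n$ with
\begin{equation}\label{eq:brh}
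\E_{\rho_n}\KL(P_0^{(n)},P_\theta^{(n)})\le n\epsilon_n\qquad\text{and}\qquad\KL(\rho_n,\pi)\le n\epsilon_n .
\end{equation}

\begin{proposition}\label{prop:brh}
If $\nu>0$ and any distribution $\rho_n$ satisfies \eqref{eq:brh}, then $n\epsilon_n\ge cN$ for large $n$.
\end{proposition}

\section{Exact and Variational Tempered Posteriors}\label{sec:risk}

We begin with the exact posterior. For $\alpha>\nu$, its risk has a bound free of the number of parameters.

\begin{theorem}\label{thm:exact}
Suppose Assumption~\ref{ass} holds and $\nu<\alpha$. Then $\Risk(\post)\le C\log^2n$ with probability tending to one.
\end{theorem}

Our main theorem shows that the variational approximation has no such bound when $0<\nu<\alpha$.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds and $0<\nu<\alpha$. Let $\F_{\Be}\subseteq\F\subseteq\F_\ell$ with $\ell=o(\sqrt N)$, and put $z=\Phi^{-1}(\nu/\alpha)$. Then, in probability,
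\[
\frac{\Risk(\vb)}{\sqrt N}\to\frac{\sigma\,(\alpha\varphi(z)+\nu z)}{1-\alpha}>0,
\qquad
\frac{\KL(\vb,\post)}{\sqrt N}\to\alpha\sigma\varphi(z).
\]
\end{theorem}

The normal quantile has a simple origin. By \eqref{eq:J}, the objective $J_0$ charges at least the quantile loss $\alpha V_N^+-\nu V_N$. The exact posterior keeps this loss small by correlating the $\xi_i$. A product measure within KL divergence $O(\sqrt N)$ of $\beta_0$ leaves a Gaussian fluctuation of size $\sigma\sqrt N$ in $V_N$, and can do no better than to center it well. The proof shows that $\log S/(\sigma\sqrt N)$ converges in law under $\vb$ to $(Z+z)^+$, with $Z$ standard normal. Hence a fraction $\nu/\alpha$ of the variational draws make $q_\theta(0)$ exponentially small in $\sqrt N$, although the observed chain spends a positive fraction of its time at $0$.

\begin{example}
Take $\Be(3/2,1)$ priors, $\alpha=1/2$ and $\F=\F_{\Be}$. Then $z=0$ and $\Risk(\vb)\sim\sigma\varphi(0)\sqrt N$. With $N=n^3$, the risk per observation is of order $\sqrt n$ for $\vb$ and is $O(n^{-1}\log^2n)$ for $\post$.
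\end{example}

The scale $\sqrt N$ for the block length cannot be increased.

\begin{proposition}\label{prop:blocks}
Suppose Assumption~\ref{ass} holds, $0<\nu<\alpha$, and $\F=\F_\ell$ with $\ell/\sqrt N\to\infty$. Then $\Risk(\vb)/\sqrt N\to0$ in probability.
\end{proposition}

The remaining entries of the risk table hold for every family containing the Beta products.

\begin{theorem}\label{thm:other}
Suppose Assumption~\ref{ass} holds and $\F\supseteq\F_{\Be}$. With probability tending to one:
\begin{enumerate}
\item if $\nu<0$, then $\Risk(\vb)\le C\log^2n$;
\item if $\nu=0$, then $\Risk(\vb)\le C(\log^2n+\log^2N)$;
\item if $\nu>\alpha$, then $cN\le\Risk(\vb)\le CN$.
\end{enumerate}
\end{theorem}

Part (iii) includes the exact posterior. When $0<\nu<1$, lowering $\alpha$ past $\nu$ thus raises its risk from $O(\log^2n)$ to order $N$, although the model is correctly specified.

\section{Learning the Invariant Distribution}\label{sec:inv}

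For independent data, a R\'enyi bound of order $\log^2n$ for the sample gives one of order $n^{-1}\log^2n$ for a single observation. Theorem~\ref{thm:exact} cannot be strengthened in this way. Let $\TV(\theta)=\frac12\sum_x|q_\theta(x)-q_0(x)|$.

\begin{theorem}\label{thm:inv}
Suppose Assumption~\ref{ass} holds. Then, in probability:
\begin{enumerate}
\item if $\nu<0$, then $n^\eta\,\E_{\post}\TV\to0$ for some $\eta>0$;
\item if $\nu=0$, then $(\log n)\,\E_{\post}\TV\to1/\alpha$;
\item if $0<\nu<\alpha$, the law of $\TV$ under $\post$ converges weakly to $\Be(\nu,\alpha-\nu)$;
\item if $\nu\ge\alpha$, then $\E_{\post}\TV\to1$.
\end{enumerate}
\end{theorem}

Part (ii) includes the uniform prior. The estimation problem itself is easy. By the spectral gap, the empirical frequency of $x$ has variance at most $Cq_0(x)/n$, so the empirical distribution has expected total variation error $O(n^{-1/2})$.

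\section{Conclusion}

In the stationary birth-death model with $0<a-b<2\alpha$, the PAC-Bayes bound of \cite{BRH}, the mean-field risk and the exact risk have three different orders. The gaps occur for a true chain that mixes uniformly fast, and they arise from the invariant distributions of the competing chains. We have not determined the R\'enyi risk at the critical temperature $\alpha=\nu$, and we do not claim that the polylogarithmic upper bounds are sharp. In particular, it remains open whether the mean-field risk must grow with $N$ under a symmetric prior.

\appendix

\section{Estimates for Beta Distributions}

We use two elementary inequalities repeatedly:
\begin{align}
\E_\rho G&\le\KL(\rho,\mu)+\log\E_\mu e^G,\label{eq:dv}\\
\E\log\sum_je^{Y_j}&\le s^{-1}\log\sum_j\E e^{sY_j}\qquad(0<s\le1).\label{eq:frac}
\end{align}
The first is the Donsker-Varadhan inequality. The second follows from Jensen's inequality and the subadditivity of $y\mapsto y^s$.

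If $\theta_i\sim\Be(A,B)$, then $\E e^{s\xi_i}=\Gamma(A+s)\Gamma(B-s)/(\Gamma(A)\Gamma(B))$. So $\xi_i$ has mean $\psi(A)-\psi(B)$ and variance $\psi'(A)+\psi'(B)$. Define
\[
\Lambda(t)=\log\frac{\Gamma(\kappa+t)\Gamma(\kappa-t)}{\Gamma(\kappa)^2}.
\]
This function is even and strictly convex, with $\Lambda(0)=0$ and $\Lambda''(0)=\sigma^2$. We say that a coordinate with law $\Be(\kappa+t,\kappa-t)$ has \emph{tilt} $t$. Then $\E e^{s\xi_i}=e^{\Lambda(t+s)-\Lambda(t)}$. For $|t|\le\kappa/2$, its KL divergence from tilt $0$ is $t\Lambda'(t)-\Lambda(t)\le Ct^2$.

Now work on the event of Proposition~\ref{prop:post}. Fix $|t|<\kappa$, and put $s_t=(\kappa-|t|)/2$ and $\Xi=\sum_{i\le L}|\xi_i|$. Under $\beta_t$ all Beta parameters lie in $[2s_t,2\kappa+n]$, and the tail coordinates have tilt $t$. Since $\psi'$ is decreasing,
\begin{equation}\label{eq:subexp}
\log\E_{\beta_t}e^{s(\xi_i-\E_{\beta_t}\xi_i)}\le Cs^2\qquad(|s|\le s_t).
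\end{equation}
Also $|\E_{\beta_t}\xi_i|\le C\log n$. It follows that
\begin{equation}\label{eq:Xi}
\log\E_{\beta_t}e^{s_t\Xi}\le C\log^2n,\qquad\E_{\beta_t}\Xi^k\le C_k\log^{2k}n\quad(k\ge1).
\end{equation}
Theorem~\ref{thm:inv} needs a finer description of the head.

\begin{lemma}\label{lem:head}
Fix $t\in(-\kappa,0]$. There is $\eta\in(0,1)$ such that, for large $n$,
\[
\beta_t\Big(\sum_{j=0}^L|e^{V_j}-r^j|>n^{-\eta}\Big)\le n^{-\eta},\qquad
\beta_0\big(|V_L+\log n|>\log^{3/4}n\big)\le e^{-\eta\sqrt{\log n}}.
\]
\end{lemma}

\begin{proof}
For $i\le L_1$ we have $u_i,d_i\ge cn^{3/4}$ and $u_i/d_i=r+O(n^{-1/8})$. Hence $\E_{\beta_t}|\xi_i-\log r|=O(n^{-1/8})$. By Markov's inequality, $\max_{j\le L_1}|V_j-j\log r|\le n^{-1/16}$ outside a set of probability $O(n^{-1/16}\log n)$.

For $L_1\le j\le L$, the identities $d_{i+1}=u_i$ and the monotonicity of $\psi$ give the telescoping bound
\[
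\E_{\beta_t}(V_j-V_{L_1})\le\psi(\kappa+\alpha u_j)-\psi(\kappa+\alpha u_{L_1}),
\]
with equality if $t=0$. Here $u_{L_1}\asymp n^{3/4}$, $u_j\le Cn^{3/4}$ and $u_L=0$. Thus $\E_{\beta_t}V_j\le-\frac14\log n+C$ and $\E_{\beta_0}V_L=-\log n+O(1)$. By \eqref{eq:subexp} and the Chernoff bound,
\[
\beta_t(|V_j-\E_{\beta_t}V_j|>y)\le2e^{-cy^2/\log n}\qquad(j\le L,\ 0\le y\le\log n).
\]
Taking $y=\frac18\log n$ shows that $\sum_{L_1<j\le L}e^{V_j}\le CLn^{-1/8}$ outside a set of probability $2Ln^{-c}$. This proves the first claim. Taking $y=\frac12\log^{3/4}n$ proves the second.
\end{proof}

\section{The Prior Law of the Exponential Functional}

Define
\[
H=\sum_{j=0}^Le^{V_j},\qquad T=\sum_{j=L+1}^Ne^{V_j-V_L},\qquad\text{so that }S=H+e^{V_L}T.
\]
Let $f_m$ be the density of $T$ under the prior. We estimate it by an eigenfunction expansion, a discrete counterpart of the Brownian calculations in \cite{MC,BLD}. Theorem~\ref{thm:main} does not depend on this appendix. Put
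\[
w(y)=y^{a-1}(1+y)^{-b},\qquad F_s(y)={}_2F_1(\nu+is,\nu-is;a;-y),\qquad g=wF_0 .
\]
We use two classical facts, valid for $\nu\ge0$. First, the transform $\hat h(s)=\int_0^\infty hF_sw\,dy$ has the $L^2(w\,dy)$ inversion formula
\begin{equation}\label{eq:jacobi}
h(y)=\text{const}\cdot\int_0^\infty\hat h(s)F_s(y)\,\varpi(s)\,ds,\qquad
\varpi(s)=\Big|\frac{\Gamma(\nu+is)\Gamma(\kappa+is)}{\Gamma(2is)}\Big|^2.
\end{equation}
This is the Jacobi transform \cite[Section 2]{Koo} with parameters $(a-1,-b)$, in the variable $y=\sinh^2x$. It has no discrete spectrum because $b\le a$. Second, \cite[7.512.10]{GR} followed by Euler's transformation gives
\begin{equation}\label{eq:GR}
\int_0^\infty\frac{x^{a-1}F_s(x)}{(1+y+x)^{a+b}}\,dx=\frac{|\Gamma(\kappa+is)|^2}{\Gamma(a+b)}(1+y)^{-b}F_s(y).
\end{equation}

\begin{lemma}\label{lem:dens}
Let $\nu\ge0$. There are numbers $c_m>0$ such that, uniformly in $y>0$ and large $m$,
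\[
f_m(y)=c_m\,g(y)\,\big(1+O(\varepsilon+\varepsilon^2)\big),\qquad\varepsilon=m^{-1/2}\log(e+y).
\]
If $\nu=0$, then $g(y)=y^{a-1}(1+y)^{-a}$. If $\nu>0$, then $0<g(y)\le Cy^{\nu-1}\log(e+y)$, and $g(y)\sim C_0\,y^{\nu-1}\log y$ as $y\to\infty$ for some $C_0>0$.
\end{lemma}

\begin{proof}
\textit{Part 1: Bounding the eigenfunctions.} Write $l=\log(e+y)$. We show that for $s\ge0$,
\begin{equation}\label{eq:Fs}
|F_s(y)/F_0(y)-1|\le Ce^{Cs}(sl+s^2l^2).
\end{equation}
If $\nu>0$, Euler's integral reads
\[
F_s(y)=\frac{\Gamma(a)}{\Gamma(\nu-is)\Gamma(\kappa+is)}\int_0^1\frac{x^{\nu-1}(1-x)^{\kappa-1}}{(1+xy)^\nu}\,e^{-isY(x)}dx,\qquad Y(x)=\log\frac{x(1+xy)}{1-x}.
\]
Split the range at $1/(2+y)$ and $1/2$. At $s=0$ the integral is comparable to $(1+y)^{-\nu}l$ and asymptotic to $y^{-\nu}\log y$, which gives the claims about $g$. With an extra factor $|Y(x)|$ it is at most $C(1+y)^{-\nu}l^2$. By Stirling's formula, the prefactor differs from its value at $0$ by at most $Cse^{Cs}$. Now \eqref{eq:Fs} follows from $|e^{-isY}-1|\le s|Y|$.

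If $\nu=0$, then $F_0=1$ and $F_s'(y)=-(s^2/a)\,{}_2F_1(1+is,1-is;a+1;-y)$. Euler's integral gives
\[
|F_s'(y)|\le Cs^2e^{Cs}\int_0^1\frac{(1-x)^{a-1}}{1+xy}\,dx\le\frac{Cs^2e^{Cs}\,l}{1+y}.
\]
Integrating from $0$, where $F_s(0)=1$, proves \eqref{eq:Fs}.

\textit{Part 2: Expanding the density.} Under the prior, $T$ has the law of the $m$th iterate of the random map $y\mapsto e^\xi(1+y)$, started at $0$. This map has transition density
\[
k(y,x)=\frac{\Gamma(a+b)}{\Gamma(a)\Gamma(b)}\frac{x^{a-1}(1+y)^b}{(1+y+x)^{a+b}},
\]
and $w(y)k(y,x)$ is symmetric. The transition operator is therefore a contraction on $L^2(w\,dy)$, and it maps $f_m/w$ to $f_{m+1}/w$. As $f_1/w\propto(1+y)^{-a}$ lies in this space, so does every $f_m/w$.

By \eqref{eq:GR}, $F_s$ is an eigenfunction with eigenvalue $\lambda(s)=|\Gamma(\kappa+is)|^2/(\Gamma(a)\Gamma(b))$. By \eqref{eq:Fs} it is $O(l^2)$, so it is integrable against $f_m$. Thus the transform of $f_m/w$ is $\E_\pi F_s(T)=\lambda(s)^m$. Formula \eqref{eq:jacobi} gives
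\[
f_m(y)=c_m\,g(y)\int_0^\infty\frac{F_s(y)}{F_0(y)}\,\varsigma_m(ds),
\]
where $\varsigma_m$ is the probability measure proportional to $\lambda(s)^m\varpi(s)\,ds$.

The ratio $\lambda(s)/\lambda(0)=\prod_{j\ge0}(1+s^2/(\kappa+j)^2)^{-1}$ lies between $e^{-Cs^2}$ and $e^{-c\min(s,s^2)}$. The weight $\varpi$ grows at most polynomially. Near zero it is comparable to $s^2$ if $\nu>0$ and to $1$ if $\nu=0$. Rescaling $s$ by $\sqrt m$ gives $\int s^je^{Cs}\varsigma_m(ds)=O(m^{-j/2})$ for $j=1,2$. The lemma now follows from \eqref{eq:Fs}.
\end{proof}

\section{Proofs of Main Results}

After the first two proofs we fix an arbitrary sequence of data sets in the events of Propositions~\ref{prop:post} and~\ref{prop:two}. All remaining randomness is in $\theta$.

\subsection{Proof of Proposition~\ref{prop:post}}
\begin{proof}
Since $q_0(x)\le r^{x-1}$, stationarity and a union bound show that, with probability tending to one, the whole path stays below $L$ and $X_0,X_n<L_1$. Each edge $\{i,i+1\}$ with $i\ge L_1$ is then crossed equally often in both directions. This gives (iii), and the counts vanish from $L$ on.

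The true kernel is reversible, with eigenvalues $1$, $0$ and $\frac12+\sqrt{p(1-p)}\cos(\pi j/(N+1))$ for $1\le j\le N$. Its spectral gap is thus at least $\frac12-\sqrt{p(1-p)}$, so $U_i$ and $D_i$ have variance at most $Cn$. Their means are $nr^i/(4S_0)$ and $nr^{i-1}/(4S_0)$. Chebyshev's inequality and a union bound give (ii).

In particular $D_1>0$, so the path reaches $0$. Hence $D_i\ge1$ for $1\le i\le X_0$, and all $d_i$ are nonnegative. Also $\sum_i(u_i+d_i)\le\sum_i(U_i+D_i)\le n$, which completes (i).

By \eqref{eq:q}, $2Sq_\theta(x)=\prod_i\theta_i^{I_{[i<x]}}(1-\theta_i)^{-I_{[i\le x]}}$. Therefore
\begin{equation}\label{eq:lik}
Se^{-r_n(\theta)}=S_0\prod_{i\le L}\Big(\frac{\theta_i}p\Big)^{u_i}\Big(\frac{1-\theta_i}{1-p}\Big)^{d_i},
\end{equation}
and $\post\propto S^{-\alpha}\beta_\nu$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:two}}
\begin{proof}
\textit{Part 1: The upper bound.} We use \cite[Proposition 2.1]{BRH}, which follows \cite{BPY,AR}. For any nonrandom distribution $\pi'$, with probability at least $1-1/n$, all $\rho$ satisfy
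\[
(1-\alpha)\Risk(\rho)\le\alpha\E_\rho r_n+\KL(\rho,\pi')+\log n .
\]
Take $\pi'=\Be(\kappa+t,\kappa-t)^{\otimes L}\otimes\gamma$. By \eqref{eq:lik},
\[
\alpha\E_\rho r_n+\KL(\rho,\pi')=\alpha\E_\rho\log S+\KL(\rho,\beta^{\rm h}_t\otimes\gamma)-\log\E_{\pi'}(Se^{-r_n})^\alpha .
\]
On the set $\max_{i\le L}|\theta_i-p|\le1/n$, the right side of \eqref{eq:lik} is at least $c$. This set has $\pi'$-mass at least $(c/n)^L$. The last term is therefore at most $C\log^2n$, which proves \eqref{eq:up}.

\textit{Part 2: The lower bound.} Define $\omega>0$ by $2\alpha\omega=(1-\alpha)\log(1/r)$. Keeping only $X_0$ decreases the R\'enyi divergence, so \eqref{eq:q} gives
\begin{equation}\label{eq:aff}
e^{-(1-\alpha)D_\alpha(P_\theta^{(n)},P_0^{(n)})}\le\sum_xq_\theta(x)^\alpha q_0(x)^{1-\alpha}\le CS^{-\alpha}\sum_{j=0}^Ne^{\alpha(V_j-2\omega j)} .
\end{equation}
The last sum is at most $Ce^{\alpha M}$, where $M=\max_j(V_j-\omega j)$. Choose $s\in(0,s_0]$ with $\Lambda(s)<s\omega$, which is possible because $\Lambda'(0)=0$. By \eqref{eq:Xi},
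\[
\E_{\beta_0}e^{sM}\le\E_{\beta_0}e^{s\Xi}\sum_{j\ge0}e^{j(\Lambda(s)-s\omega)}\le e^{C\log^2n}.
\]
So \eqref{eq:dv} gives $\E_\rho M\le C\KL(\rho,\beta_0)+C\log^2n$, and \eqref{eq:low} follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:brh}}
\begin{proof}
Keeping only the indicator of $X_0=0$ gives
\[
\KL(P_0^{(n)},P_\theta^{(n)})\ge q_0(0)\log\frac1{q_\theta(0)}-\log2\ge\frac{1-r}2\log S-\log2 .
\]
Since $\E_\pi e^{-\nu V_N}=e^{-N\Lambda(\nu)}$, inequality \eqref{eq:dv} and $V_N\le\log S$ yield
\[
N\Lambda(\nu)\le\KL(\rho_n,\pi)+\nu\E_{\rho_n}\log S\le C(n\epsilon_n+1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
\begin{proof}
The case $\nu<0$ is Theorem~\ref{thm:other}(i), proved below. Let $0\le\nu<\alpha$. Let $\gamma$ be the prior law of the tail reweighted by $(1+T)^{-\alpha}$. By Lemma~\ref{lem:dens}, $\E_\pi(1+T)^{s-\alpha}\asymp c_m$ for each fixed $0\le s<\alpha-\nu$. Hence
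\begin{equation}\label{eq:gamma}
\E_\gamma(1+T)^s\le C_s\qquad(0\le s<\alpha-\nu).
\end{equation}
Put $\mu=\beta_0^{\rm h}\otimes\gamma$. Then $\post\propto e^G\mu$, where $G=\nu V_L+\alpha\log(1+T)-\alpha\log S$. We have
\begin{equation}\label{eq:S}
\max\{1,e^{V_L}(1+T)\}\le S\le(L+1)e^\Xi(1+T).
\end{equation}
The upper bound, Jensen's inequality and \eqref{eq:Xi} give $\log\E_\mu e^G\ge-C\log^2n$. With $\delta=\min(\alpha-\nu,\kappa/4)$, the lower bound gives
\[
G\le-\delta V_L+(\alpha-\nu-\delta)\log(1+T).
\]
Choose $\eta\in(0,1)$ with $(1+\eta)(\alpha-\nu-\delta)<\alpha-\nu$. By independence, \eqref{eq:Xi} and \eqref{eq:gamma}, we have $\log\E_\mu e^{(1+\eta)G}\le C\log^2n$. Jensen's inequality now yields
\[
\KL(\post,\mu)\le\eta^{-1}\big(\log\E_\mu e^{(1+\eta)G}-(1+\eta)\log\E_\mu e^G\big)\le C\log^2n .
\]
For a small fixed $s>0$, \eqref{eq:S} also gives $\log\E_\mu S^s\le C\log^2n$. Thus $\E_{\post}\log S\le C\log^2n$ by \eqref{eq:dv}. Apply \eqref{eq:up} with $t=0$.
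\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We first show that short blocks cannot remove the Gaussian fluctuation of $V_N$. Let $W_1$ denote the Wasserstein distance between the laws of two real random variables.

\begin{lemma}\label{lem:clt}
Let $\rho\in\F_\ell$, where $\ell=o(\sqrt N)$ and $\KL(\rho,\beta_0)=O(\sqrt N)$. There are integrable random variables $B_n$, independent of a standard normal $Z$, such that under $\rho$
\[
W_1\big(V_N/(\sigma\sqrt N),\,Z+B_n\big)\to0.
\]
\end{lemma}

\begin{proof}
The tail contains $k\sim N/\ell$ complete blocks, and $\sqrt N=o(k)$. Consider the sum of the $\xi_i$ over the $j$th such block, divided by $\sigma\sqrt\ell$. Let $\mu_j$ be its law under $\rho$ and $\mu$ its law under $\beta_0$. The law $\mu$ has mean $0$, variance $1$, and a fourth moment bounded uniformly in $\ell$.

By additivity and data processing, $\sum_j\KL(\mu_j,\mu)\le\KL(\rho,\beta_0)=o(k)$. Let $\varepsilon_j$ be the total variation distance between $\mu_j$ and $\mu$. The Pinsker and Cauchy-Schwarz inequalities give $\sum_j\varepsilon_j=o(k)$. Call a block good if $\varepsilon_j\le1/2$. All but $o(k)$ blocks are good, and the sums below run over them.

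For a good block put $\tau_j=(\mu_j\wedge\mu)/(1-\varepsilon_j)$. Then $\mu_j=(1-\varepsilon_j)\tau_j+\varepsilon_j\tau_j'$ for some law $\tau'_j$. We can therefore realize the normalized block sum as
\[
G_j+I_jG_j'-I_jG_j,\qquad G_j\sim\tau_j,\quad G'_j\sim\tau_j',\quad I_j\sim\text{Bernoulli}(\varepsilon_j),
\]
with all these variables independent of each other and of the remaining blocks.

We have $\tau_j\le2\mu$, and $\tau_j$ is within $\varepsilon_j$ of $\mu$ in total variation. Hence the $G_j$ have bounded fourth moments, and $|\Var\,G_j-1|\le C\sqrt{\varepsilon_j}$ by the Cauchy-Schwarz inequality. It follows that $\sum_j\Var\,G_j\sim k$. By Lyapunov's theorem, $\sqrt{\ell/N}\sum_j(G_j-\E G_j)$ converges in law to $Z$. Its second moments are bounded, so it also converges in $W_1$.

Next, $\Var\sum_jI_jG_j\le2\sum_j\varepsilon_j=o(k)$. So $\sqrt{\ell/N}\sum_j(I_jG_j-\E I_jG_j)\to0$ in $L^2$. The rest of $V_N/(\sigma\sqrt N)$ consists of constants, the terms $I_jG'_j$, and the remaining blocks. Call it $B_n$. It is independent of the $G_j$, and it is integrable by \eqref{eq:dv}.
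\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write the objective as a sum of three nonnegative terms,
\begin{equation}\label{eq:three}
J_0(\rho)=\KL(\rho,\beta_0)+\alpha\E_\rho[\log S-V_N^+]+\E_\rho[\alpha V_N^+-\nu V_N].
\end{equation}
Let $\Psi(x)=\E[\alpha(Z+x)^+-\nu(Z+x)]$. Since $\Psi'=\alpha\Phi-\nu$, this function is strictly convex, with minimum $\Psi(z)=\alpha\varphi(z)$.

\textit{Part 1: A trial distribution.} Let $m_1=\lfloor m/2\rfloor$, $m_2=m-m_1$ and $h=N^{-1/3}$. Define $h'$ by
\[
m_2\Lambda'(h')-m_1\Lambda'(h)=z\sigma\sqrt N ,
\]
so that $h'\sim h$. Let $\rho\in\F_{\Be}$ agree with $\beta_0$ on the head, have tilt $-h$ on the next $m_1$ coordinates, and have tilt $h'$ on the last $m_2$. Then $\KL(\rho,\beta_0)=O(N^{1/3})$.

Write $S=S_1+e^{V_N}S_2$, where $S_1=\sum_{j\le L+m_1}e^{V_j}$ and $S_2=\sum_{j>L+m_1}e^{V_j-V_N}$. Both sums are at least $1$, so
\[
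\log S-V_N^+\le\log2+\log S_1+\log S_2.
\]
We have $\E_\rho e^{h(V_j-V_L)}\le1$ for $L\le j\le L+m_1$, and $\E_\rho e^{h'(V_j-V_N)}\le1$ for $j>L+m_1$. By \eqref{eq:frac} and \eqref{eq:Xi}, the second term of \eqref{eq:three} is $O(\log^2n+N^{1/3}\log N)=o(\sqrt N)$.

Finally, $\E_\rho|V_L|=o(\sqrt N)$, and the tail sum has mean $z\sigma\sqrt N$ and variance asymptotic to $\sigma^2N$. By Lyapunov's theorem, $V_N/(\sigma\sqrt N)\to Z+z$ in $W_1$. Hence
\begin{equation}\label{eq:trial}
J_0(\vb)\le J_0(\rho)+1=\sigma\sqrt N\,(\Psi(z)+o(1)).
\end{equation}

\textit{Part 2: The matching lower bound.} By \eqref{eq:three} and \eqref{eq:trial}, $\KL(\vb,\beta_0)=O(\sqrt N)$, so Lemma~\ref{lem:clt} applies to $\vb$. The third term of \eqref{eq:three} at $\vb$ is then
\[
\sigma\sqrt N\,(\E\Psi(B_n)+o(1))\ge\sigma\sqrt N\,(\Psi(z)+o(1)).
\]
Comparison with \eqref{eq:trial} shows that the first two terms are $o(\sqrt N)$ and that $\E\Psi(B_n)\to\Psi(z)$. For each $\varepsilon>0$, strict convexity gives $\Psi(x)-\Psi(z)\ge c_\varepsilon|x-z|$ whenever $|x-z|\ge\varepsilon$. Therefore $\E|B_n-z|\to0$, and
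\[
\frac{\E_{\vb}\log S}{\sigma\sqrt N}\to\E(Z+z)^+=\varphi(z)+\frac{\nu z}\alpha>0 .
\]
As $\KL(\vb,\beta_0)+\log^2n=o(\sqrt N)$, Proposition~\ref{prop:two} gives the limit of the risk.

We have also shown that $J_0(\vb)\sim\alpha\sigma\varphi(z)\sqrt N$. The next proof, applied with $\ell=N$, shows that $0\le J_0(\post)=o(\sqrt N)$. The second limit follows from $\KL(\vb,\post)=J_0(\vb)-J_0(\post)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:blocks}}
\begin{proof}
Fix $\delta>0$. Cut the tail into intervals of length at most $N^{3/4}$, each inside one block. This can be done with $O(N/\ell+N^{1/4})=o(\sqrt N)$ intervals. Let $\rho$ be $\beta_0$ conditioned on $|\sum_{i\in I}\xi_i|\le\delta\sqrt{|I|}$ for every such interval $I$. Then $\rho\in\F_\ell$. By the central limit theorem and the positivity of the densities, each conditioning event has probability at least some $c_\delta>0$. Hence $\KL(\rho,\beta_0)=o(\sqrt N)$.

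Under $\rho$ the interval sums are independent and symmetric, with total variance at most $\delta^2N$. By Doob's inequality, the maximum of $|V_j-V_L|$ over interval endpoints has mean at most $2\delta\sqrt N$. The largest absolute partial sum within $I$ has fourth moment at most $C|I|^2/c_\delta$. Its maximum over all intervals thus has mean at most $C_\delta(\sum_I|I|^2)^{1/4}\le C_\delta N^{7/16}$. With \eqref{eq:Xi}, this gives
\[
\E_\rho\max_j|V_j|\le2\delta\sqrt N+o(\sqrt N).
\]
Since $\log S\le\log(N+1)+\max_j|V_j|$ and $\delta$ is arbitrary, $\inf_{\F_\ell}J_0=o(\sqrt N)$. Finally,
\[
J_0(\vb)\ge\KL(\vb,\beta_0)+(\alpha-\nu)\E_{\vb}\log S,
\]
and the claim follows from \eqref{eq:up}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:other}}
\begin{proof}
\textit{Part 1: $\nu<0$.} With $s=\min(1,|\nu|)$, each tail coordinate has $\E_{\beta_\nu}e^{s\xi_i}=e^{\Lambda(\nu+s)-\Lambda(\nu)}<1$. Summing a geometric series gives
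\begin{equation}\label{eq:neg}
\E_{\beta_\nu}(1+T)^s\le C.
\end{equation}
By \eqref{eq:S} and \eqref{eq:Xi}, $J_\nu(\beta_\nu)=\alpha\E_{\beta_\nu}\log S\le C\log^2n$. So $J_\nu(\vb)\le C\log^2n$, and \eqref{eq:up} with $t=\nu$ gives (i).

\textit{Part 2: $\nu=0$.} Choose $A>0$ with $A^2\Lambda(h)\ge2h^2$ on $[0,\kappa/2]$. Let $\rho\in\F_{\Be}$ agree with $\beta_0$ on the head, and give coordinate $L+i$ the tilt $-h_i$, where
\[
h_i=\min\big\{\kappa/2,\ A\sqrt{(\log N)/i}\big\}.
\]
Then $\KL(\rho,\beta_0)\le C\sum_ih_i^2\le C\log^2N$. Let $j\ge j_0:=\lceil4A^2\kappa^{-2}\log N\rceil$. Since $\Lambda$ is superadditive on $[0,\kappa)$,
\[
\E_\rho e^{h_j(V_{L+j}-V_L)}=\prod_{i\le j}e^{\Lambda(h_i-h_j)-\Lambda(h_i)}\le e^{-j\Lambda(h_j)}\le N^{-2}.
\]
Thus $\E_\rho(V_{L+j}-V_L)^+\le N^{-2}/h_j\le CN^{-3/2}$. Summing over $j$ gives $\E_\rho\max_jV_j\le\E_\rho\Xi+Cj_0$. Hence $J_0(\rho)\le C(\log^2n+\log^2N)$, and \eqref{eq:up} with $t=0$ gives (ii).

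\textit{Part 3: $\nu>\alpha$.} Take $t=\nu-\alpha\in(0,\kappa)$. Then $J_t(\rho)=\KL(\rho,\beta_t)+\alpha\E_\rho[\log S-V_N]$, and both terms are nonnegative. We have
\[
Se^{-V_N}\le(L+1)e^\Xi\sum_{j=L}^Ne^{V_j-V_N},
\]
and $\E_{\beta_t}e^{-s\xi_i}<1$ in the tail for $s=\min(1,t)$. By \eqref{eq:frac} and \eqref{eq:Xi}, $J_t(\beta_t)\le C\log^2n$. Therefore $\KL(\vb,\beta_t)\le C\log^2n$.

Let $v=\Lambda'(t)>0$ and $\Delta=\max_j|V_j-vj|$. For $0<s\le s_t$, \eqref{eq:subexp} and \eqref{eq:Xi} give
\[
\log\E_{\beta_t}e^{s\Delta}\le C\log^2n+\log(2N+2)+Cs^2N.
\]
Applying \eqref{eq:dv} with arbitrarily small $s$ shows that $\E_{\vb}\Delta=o(N)$. Since $\log S\le vN+\Delta+\log(N+1)$, the upper bound follows from \eqref{eq:up}. Since $S\ge e^{vN-\Delta}$, the right side of \eqref{eq:aff} is at most
\begin{equation}\label{eq:collapse}
C(N+1)\exp\{2\alpha\Delta-\alpha N\min(v,2\omega)\}.
\end{equation}
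Taking logarithms and expectations gives the lower bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inv}}
\begin{proof}
Put $Q=He^{-V_L}\ge1$ and $Y=T/Q$, so that $S=H(1+Y)$. By \eqref{eq:q}, the states above $L$ have $q_\theta$-mass at least $Y/(1+Y)$ and $q_0$-mass $O(n^{-2})$. If $\sum_{j\le L}|e^{V_j}-r^j|\le n^{-\eta}$, then $\sum_{x\le L}|q_\theta(x)-q_0(x)/(1+Y)|=O(n^{-\eta})$, and
\begin{equation}\label{eq:tv}
H=\frac1{1-r}+O(n^{-\eta}),\qquad\TV(\theta)=\frac Y{1+Y}+O(n^{-\eta}).
\end{equation}

\textit{Part 1: $\nu<0$.} By Lemma~\ref{lem:head} and \eqref{eq:neg}, outside a set of $\beta_\nu$-probability $O(n^{-c})$ we have \eqref{eq:tv}, $e^{V_L}\le2n^{-\eta}$ and $T\le n^{\eta/2}$. There $S\le C$ and $\TV=O(n^{-\eta/2})$. As $S\ge1$ always, the density of $\post\propto S^{-\alpha}\beta_\nu$ with respect to $\beta_\nu$ is bounded. This proves (i).

\textit{Part 2: $0\le\nu<\alpha$.} We have $e^{\nu V_L}=H^\nu Q^{-\nu}$. Changing variables from $T$ to $Y$ therefore shows that, for measurable $\chi$ with values in $[0,1]$,
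\begin{equation}\label{eq:ratio}
\E_{\post}\chi(Y)=\frac{\E_{\beta_0}[H^{\nu-\alpha}I_Q(\chi)]}{\E_{\beta_0}[H^{\nu-\alpha}I_Q(1)]},\qquad
I_Q(\chi)=\int_0^\infty\frac{\chi(y)}{(1+y)^\alpha}\,\frac{Q^{1-\nu}f_m(Qy)}{c_m}\,dy .
\end{equation}
The indicator of any event of the head may be inserted on the left and in the numerator.

Let $\mathcal E$ be the complement of the two exceptional sets in Lemma~\ref{lem:head}, with $t=0$. Lemma~\ref{lem:dens} gives $I_Q(\chi)\le C\log^3(e+Q)$. Also $H^{\nu-\alpha}\le1$ and $Q\le(L+1)e^\Xi$. By \eqref{eq:Xi} and the Cauchy-Schwarz inequality, $\mathcal E^c$ contributes at most $C(\log n)^6e^{-c\sqrt{\log n}}=o(1)$ to the numerator and to the denominator.

On $\mathcal E$, \eqref{eq:tv} holds and $\log Q\sim\log n$ uniformly. Since $\log n=o(\sqrt m)$, the relative error of Lemma~\ref{lem:dens} at the point $Qy$ is at most $o(1)\log^2(e+y)$. If $\nu>0$, dominated convergence gives, uniformly on $\mathcal E$,
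\begin{equation}\label{eq:limit}
\frac{I_Q(\chi)}{\log n}\to C_0\int_0^\infty\chi(y)\,y^{\nu-1}(1+y)^{-\alpha}dy .
\end{equation}
So $\post(\mathcal E)\to1$, and the posterior law of $Y$ converges to the law with density proportional to $y^{\nu-1}(1+y)^{-\alpha}$. Under that law $Y/(1+Y)$ is $\Be(\nu,\alpha-\nu)$. With \eqref{eq:tv}, this proves (iii).

If $\nu=0$, then $Qg(Qy)=y^{-1}(Qy/(1+Qy))^a$. Uniformly on $\mathcal E$,
\[
I_Q(1)\sim\log n,\qquad I_Q\Big(\frac y{1+y}\Big)\to\int_0^\infty(1+y)^{-1-\alpha}dy=\frac1\alpha .
\]
It follows that $\post(\mathcal E^c)=o(1/\log n)$. Now \eqref{eq:ratio} and \eqref{eq:tv} give (ii).

\textit{Part 3: $\nu\ge\alpha$.} If $\nu=\alpha$, then \eqref{eq:ratio} still holds. The estimate on $\mathcal E^c$ and the limit \eqref{eq:limit} remain valid for the indicator $\chi$ of a bounded interval. For $0<M<M'$ they give
\[
\limsup_n\post(Y\le M)\le\frac{\int_0^My^{\alpha-1}(1+y)^{-\alpha}dy}{\int_0^{M'}y^{\alpha-1}(1+y)^{-\alpha}dy}.
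\]
The denominator diverges as $M'\to\infty$. Thus $Y\to\infty$ in posterior probability, and $\TV\ge Y/(1+Y)-O(n^{-2})$ gives (iv).

If $\nu>\alpha$, then $1-\TV=\sum_x\min(q_\theta(x),q_0(x))$ is at most the middle term of \eqref{eq:aff}, and hence at most \eqref{eq:collapse}. This tends to zero in posterior probability because $\E_{\post}\Delta=o(N)$.
\end{proof}

\end{document}
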